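\documentclass[a4paper,UKenglish]{lipics-v2016}
\usepackage{microtype}

\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\CP}{\textsf{Closest Pair}}
\newcommand{\CPD}{\textsf{Closest Pair Decision}}
\newcommand{\eps}{\varepsilon}
\def\reals{{\mathbb R}}

\title{The Randomized Decision Tree Complexity of Closest Pair under $L_\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decision Tree Complexity of Closest Pair under $L_\infty$}
\subjclass{F.2.2 Nonnumerical Algorithms and Problems}
\keywords{Closest Pair, Dominance Product, Linear Decision Trees, Cube Packings}

\begin{document}
\maketitle

\begin{abstract}
How many comparisons does it take to find an $L_\infty$ closest pair among $n$ points in $\reals^d$? Gold and Sharir observed that $O(dn\log n)$ suffice for the decision version, by sorting along every axis. The classical lower bound is $\Omega(n\log n)$.

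We answer the question for zero-error randomized linear decision trees whose tests involve at most four input coordinates. For every $d$, the optimal expected number of tests is $\Theta(n\log n+nd\min\{d,\log(2+n/d)\})$.

Our main result gives the leading constant whenever $\log(n/d)/\log\log n\to\infty$. In this range the complexity is $(1+o(1))(n\log_2 n+nd^2/2)$ for $d=o(\log n)$, and $(1/2+o(1))\,nd\log_2(n/d)$ for $d\ge 2\log_2 n$. In between, we express the constant through an extremal problem, which asks how many overlapping pairs two packings of unit cubes can have. For $d=n^r$ with $0<r<1$, closest pair therefore needs only a $(1-r)/2$ fraction of the tests needed for the dominance product. The upper bounds count tests, and are not bounds on running time.
\end{abstract}

\section{Introduction}\label{sec:intro}
Closest pair is one of the oldest problems of computational geometry, and its dependence on the dimension has been studied since the work of Bentley and Shamos~\cite{BS76}. We consider the metric $\|p-q\|_\infty=\max_k|p[k]-q[k]|$, and the following problems on a set $S=\{p_1,\ldots,p_n\}$ in $\reals^d$.
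\begin{description}
\item[\CP:] Find $i\ne j$ minimizing $\|p_i-p_j\|_\infty$.
\item[\CPD:] Given $\delta>0$, decide whether this minimum is at most $\delta$.
\item[Dominance Product:] For all $i,j$, count the coordinates $k$ with $p_i[k]\le p_j[k]$.
\end{description}

For constant $d$, closest pair takes $O(n\log n)$ time~\cite{BS76}, and this is optimal for algebraic computation trees~\cite{BenOr83}. For $d=n$, Indyk, Lewenstein, Lipsky and Porat~\cite{ILLP04} gave a subcubic algorithm whose cost depends on the diameter of $S$. Gold and Sharir~\cite{GS17} removed this dependence, through a reduction to the dominance product. They also noted that the reduction gives a decision tree of depth $O(dn\log n)$ for \CPD. For $d=n$ this is the bound $O(n^2\log n)$ that Bentley and Shamos had conjectured for the running time of the Euclidean problem.

This tree learns the entire order of the points along every axis. The dominance product really does depend on all of these orders (see Section~\ref{sec:dominance}). We ask how much of them a closest pair algorithm has to learn. The answer is not monotone in $d$. Per input number, the cost falls to $\Theta(\sqrt{\log n})$ at $d=\sqrt{\log n}$, climbs back to $\Theta(\log n)$ at $d=\log n$, and falls to a constant at $d=n$.

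Leading constants for comparison-based geometric problems were studied by Chan and Lee~\cite{CL15}, mainly in two and three dimensions. Our algorithms build on the set-maxima algorithm of Goddard, Kenyon, King and Schulman~\cite{GKKS93}. The factor $1/2$ has the same origin as the exponent $d/2$ in the space partitions of Overmars and Yap~\cite{OY91} and Chan~\cite{Chan13}: a box that has only one unresolved coordinate is cheap to handle. Our lower bounds extend the embedding of complete bipartite graphs in $L_\infty$ by David, Karthik and Laekhanukit~\cite{DKL19}. Other borrowed ideas are credited where they are used.

\subsection{Preliminaries}\label{sec:pre}
Logarithms are in base $2$, distances are in $L_\infty$, and $n$ is sufficiently large. A \emph{test} asks whether an affine function of at most four input coordinates is positive. Four coordinates are what it takes to compare two distances. An algorithm is a probability distribution over decision trees made of such tests, each of which is correct on all inputs. Its cost is the expected number of tests on a worst-case input. We write $C(n,d)$ for the optimal cost of \CP.

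A \emph{packing} is a finite nonempty set in $\reals^w$ whose points are at distance at least $1$ from each other. For two packings $A,B\subset\reals^w$, let $E(A,B)$ be the number of pairs $(a,b)\in A\times B$ with $\|a-b\|_\infty<1$. These are the pairs whose unit cubes overlap, and we call them \emph{edges}. If $E(A,B)>0$, put
\[
\sigma(A,B)=\frac1w\log\sqrt{|A||B|},\qquad
\gamma(A,B)=\frac1w\log\frac{E(A,B)}{\sqrt{|A||B|}}.
\]
For $h>0$, let $\kappa(h)$ be the supremum of $\gamma(A,B)$ over all such pairs, in all dimensions, with $\sigma(A,B)\le h$.

\begin{lemma}\label{lem:kappa}
The function $\kappa$ is continuous and nondecreasing, and $\kappa(h)\le\min\{h,1\}$. Moreover, $\kappa(h)=h$ for $h\le1/2$, and $\kappa(h)\to1$ as $h\to\infty$.
\end{lemma}
\begin{proof}
We have $\gamma\le\sigma$ because $E\le|A||B|$. The open cube of side $2$ around a point splits into $2^w$ parts, each with at most one point of a packing. Hence $E\le2^w\min\{|A|,|B|\}$ and $\gamma\le1$.

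Cartesian products multiply $|A|$, $|B|$ and $E$. Taking powers and appending zero coordinates thus scales $(\sigma,\gamma)$ by any rational factor in $(0,1)$. This gives $\lambda\kappa(h)\le\kappa(\lambda h)\le\kappa(h)$ for $0<\lambda<1$, and continuity follows. The pair
\begin{equation}\label{eq:square}
A=\{(\pm\tfrac23,0)\},\qquad B=\{(0,\pm\tfrac23)\}
\end{equation}
has $\sigma=\gamma=1/2$, which settles $h\le1/2$. Finally, $A=\{1,\ldots,q\}$ and $B=A+\frac12$ have $\gamma=\log(2-1/q)$.
\end{proof}

\subsection{Our Results}\label{sec:results}
\begin{theorem}\label{thm:main}
Let $d=d(n)$ satisfy $\log(n/d)/\log\log n\to\infty$, and put $h=(\log n)/d$. Then
\[
C(n,d)=(1+o(1))\left(n\log n+\frac{nd}{2}\min\Bigl\{d\,\kappa(h),\,\log\frac nd\Bigr\}\right).
\]
In particular, within this range,
\[
C(n,d)=(1+o(1))\cdot
\begin{cases}
n\log n+\frac12nd^2&\text{if } d=o(\log n),\\[2pt]
\frac12nd\log(n/d)&\text{if } d\ge2\log n.
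\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:order}
For all $d\ge1$, we have $C(n,d)=\Theta\bigl(n\log n+nd\min\{d,\log(2+n/d)\}\bigr)$.
\end{theorem}

Both theorems also hold for \CPD. For $d\le n$, the lower bounds allow arbitrary linear tests. They show that the deterministic bound of~\cite{GS17} is optimal up to a constant factor when $\log n\le d\le n^{1-\Omega(1)}$. For $d=n$, randomization improves that bound to $\Theta(n^2)$. The same instances strengthen Ben-Or's lower bound on running time.

\begin{corollary}\label{cor:act}
Every deterministic algebraic computation tree for {\rm\CPD} has depth $\Omega(n\log n+nd\min\{d,\log(2+n/d)\})$.
\end{corollary}

The dominance product has cost $dn\log n\pm O(dn)$. Closest pair is thus cheaper by a factor of $2/(1-r)+o(1)$ for $d=n^r$ with $0<r<1$, and by a factor of $\Theta(\log n)$ for $d\ge n$.

Three things are left open. We have no closed form for $\kappa(h)$ when $h>1/2$, which matters only when $d=\Theta(\log n)$ and $d<2\log n$. We do not determine the leading constant when $\log(n/d)=O(\log\log n)$. We also do not derandomize the algorithms; see~\cite{SetMax} for recent progress on deterministic set maxima.

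\section{$L_\infty$ Closest Pair without Sorting}\label{sec:filter}
Fix $\delta>0$. Call a pair of points of $S$ \emph{close} if its distance is less than $\delta$, and let $t$ be the number of close pairs. We first show how to report these pairs, and then how to choose $\delta$.

\begin{theorem}[Goddard et al.~\cite{GKKS93}]\label{thm:gkks}
Given $N$ distinct keys and $m$ subsets of them, a zero-error randomized algorithm finds the maximum of every subset with $O(N\log(2+m/N))$ expected comparisons.
\end{theorem}

Subsets of size two are allowed, so $m$ prescribed comparisons can be resolved at the same cost. The next lemma is an output-sensitive form of partial order verification~\cite{KK89}.

\begin{lemma}\label{lem:claims}
Given distinct keys $x_1,\ldots,x_N$ and any set of claims of the form $x_i<x_j$, we can find all the false claims with $O(N\log(2+v/N))$ expected comparisons, where $v$ is their (unknown) number.
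\end{lemma}
\begin{proof}
A key is \emph{active} if it occurs in an undecided claim. A \emph{step} with parameter $b\ge2$ works as follows. For each active $x_j$, distribute the undecided claims $x_i<x_j$ independently and uniformly among $b$ parts. In each part, find the largest $x_i$ and compare it with $x_j$. Either all claims of the part are true, or we have found a false one. Repeat this once on what remains of each part. Treat the claims $x_j<x_i$ symmetrically.

By Theorem~\ref{thm:gkks}, a step with at most $N_0$ active keys costs $O(N_0\log b)$. It decides every part with at most one false claim. A key that occurs in $v_j$ false claims therefore stays active with probability at most $\min\{1,v_j^2/b\}\le v_j/\sqrt b$. So at most $2v/\sqrt b$ keys stay active in expectation.

A \emph{phase} that starts with $N_0$ active keys runs steps with $b=2,4,16,\ldots$, squaring $b$ each time, until at most $N_0/2$ keys are active. The cost bound doubles from step to step. Once $\sqrt b\ge16v/N_0$, each step ends the phase with probability at least $3/4$. The phase thus costs $O(N_0\log(2+v/N_0))$ in expectation. This expression increases with $N_0$, and $\sum_{i\ge0}(N/2^i)\log(2+2^iv/N)=O(N\log(2+v/N))$.
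\end{proof}

\begin{lemma}\label{lem:filter}
Let $H$ be a given set of pairs, $f$ of which are not close. The close pairs of $H$ can be identified with $O(nd\log(2+f/(nd)))$ expected tests.
\end{lemma}
\begin{proof}
Process the coordinates one at a time. In coordinate $k$, take the $2n$ keys $p_i[k]$ and $p_i[k]+\delta$, as in~\cite{GS17}. Break ties by placing shifted keys first, and then by index. Each remaining pair makes the claims $p_i[k]<p_j[k]+\delta$ and $p_j[k]<p_i[k]+\delta$. Apply Lemma~\ref{lem:claims}, and discard the pairs with a false claim. At most one of the two claims is false, and a pair is discarded only once. Hence the numbers $v_k$ of false claims sum to $f$, and the bound follows by concavity.
\end{proof}

\subsection{Solving the Optimization Problem}\label{sec:opt}
We choose $\delta$ by sampling, in the spirit of Rabin~\cite{Rabin76}. Draw $n$ independent uniformly random pairs, and let $\delta$ be the smallest of their distances. This takes $O(nd)$ tests. If $\delta=0$ we are done. Otherwise,
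\begin{equation}\label{eq:t}
\mathbb E[t]\le\binom n2\Big/(n+1)\le n/2.
\end{equation}
Report the close pairs, and find the closest of them with $O(td)$ further tests. If there are none, the best sampled pair is the answer.

So \CP{} costs only $O(nd)$ more than reporting, and we may assume~\eqref{eq:t}. Since $\delta$ is a difference of two input coordinates, comparing $p_i[k]-p_j[k]$ with an integer multiple of $\delta$ is a legal test. Applying Lemma~\ref{lem:filter} to the set of all pairs gives
\begin{equation}\label{eq:easy}
C(n,d)=O(nd\log(2+n/d)).
\end{equation}

\section{$L_\infty$ Closest Pair with the Optimal Leading Constant}\label{sec:sharp}
We now prove the upper bound of Theorem~\ref{thm:main}. The plan is to discard all but $O(nd\log^2n)$ of the pairs that are not close. Lemma~\ref{lem:filter} then finishes with $O(nd\log\log n)$ tests.

\subsection{From Cubes to Orthants}
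Closeness imposes two inequalities in each coordinate. If we know the grid cells of the two points, at most one of them remains. We cannot afford to compute one grid for all of $S$, so we use overlapping clusters, obtained from slab separators of the kind used by Indyk~\cite{Indyk01}.

\begin{lemma}\label{lem:clusters}
With $n\log n+O(nd\log\log n)$ tests we can cover $S$ by clusters of total size $n'\le n+O(n/\log n)$, so that every close pair lies in some cluster. For each cluster we also obtain an axis-parallel grid of side $\delta$, and the half-open grid cell of each of its points.
\end{lemma}
\begin{proof}
Put $\eps=1/\log^2n$ and $\eta=\log(1+\eps)$. Start with the single set $S$. For $k=1,\ldots,d$, replace each current set $P$ by subsets called \emph{windows}, looking only at the $k$-th coordinates. The final sets are the clusters.

\emph{Strips.} Scan the $m=|P|$ values. If a value is within $\delta$ of an existing \emph{centre}, it joins the \emph{strip} of the smallest such centre. Otherwise it becomes the centre of a new strip. This rule divides the line into one interval per centre and some uncovered gaps. Maintaining this division takes $O(1)$ tests per new centre.

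Give each gap weight $1$, and give the interval of a centre the current size of its strip. The total weight is at most $2m+1$. A weighted binary search~\cite{GM59} finds an interval of weight $g$ with at most $\log((2m+1)/g)+2$ tests. If the final strips have sizes $m_j$, the scan therefore costs
\begin{equation}\label{eq:scan}
\sum_j\bigl(m_j\log(2m+1)-\log(m_j-1)!\bigr)+O(m)=\sum_jm_j\log(m/m_j)+O(m).
\end{equation}

\emph{Windows.} Number the strips in the order of their centres. Centres are more than $\delta$ apart, and the centres of a close pair are less than $3\delta$ apart. So the strip indices of a close pair differ by at most $2$. Cut the sequence of strips into runs, wherever consecutive centres are more than $3\delta$ apart. No close pair is separated by these cuts.

Process each run $U$ recursively, without further tests. Choose a strip $j$ with at most $|U|/2$ points in the strips on either side of it. For $i\ge1$, let $U_i^+$ consist of the strips of index at least $j+2i$, and $U_i^-$ of those of index at most $j-2i$. There are $i,i'=O(\log^3n)$ with
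\[
|U_i^+|\le(1+\eps)|U_{i+1}^+|,\qquad |U_{i'}^-|\le(1+\eps)|U_{i'+1}^-|,
\]
since a size can drop by a factor larger than $1+\eps$ only $O(\log^3n)$ times. Output the window $W=U\setminus(U_{i+1}^+\cup U_{i'+1}^-)$, and recurse on $U_i^+$ and $U_{i'}^-$. Every point and every close pair of $U$ lies in one of these three sets. Since $(|U|/2)^\eta=|U|^\eta/(1+\eps)$, we have
\[
|W|^{1+\eta}+|U_i^+|^{1+\eta}+|U_{i'}^-|^{1+\eta}
\le|U|^\eta\bigl(|W|+|U_{i+1}^+|+|U_{i'+1}^-|\bigr)=|U|^{1+\eta}.
\]
By induction over the recursion and the coordinates, $n'\le n^{1+\eta}=n+O(n/\log n)$.

\emph{Cells and cost.} A window has $O(\log^3n)$ strips, so its width is $O(\delta\log^3n)$. Anchor the grid in coordinate $k$ at one of its values, and find the cell of each point with $O(\log\log n)$ tests.

Every strip lies in a window, and the strips of a window $W$ satisfy $\sum m_j\log(|W|/m_j)=O(|W|\log\log n)$. By~\eqref{eq:scan}, processing $P$ costs at most
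\[
\sum_W|W|\bigl(\log(|P|/|W|)+O(\log\log n)\bigr).
\]
Now $|W|$ is at most the total size of the clusters descending from $W$, and the logarithms telescope along the chain of sets that leads to each cluster. The total cost is at most $n'(\log n+O(d\log\log n))=n\log n+O(nd\log\log n)$.
\end{proof}

Consider one cluster, and let $c_k(p)$ be the cell index of $p$ in coordinate $k$. Define the $k$-th \emph{key} of $p$ to be $p[k]-c_k(p)\delta$. Break ties between keys by increasing cell index, and then by point index. Comparing two keys takes one test.

Call $\{p,q\}$ a \emph{candidate} if, in some cluster containing both points, $|c_k(p)-c_k(q)|\le1$ for all $k$. Assign each candidate to one such cluster. Every close pair is a candidate, and every candidate has distance less than $2\delta$.

If $c_k(q)=c_k(p)$, then $|p[k]-q[k]|<\delta$. If $c_k(q)=c_k(p)+1$, this inequality holds exactly when the key of $q$ is smaller than that of $p$. Thus a candidate is close if and only if its keys satisfy a known list of \emph{conditions}, at most one per coordinate. Its \emph{violations} are the coordinates with $|p[k]-q[k]|\ge\delta$.

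\subsection{Locating One Point}
An \emph{orthant} is a conjunction of conditions $x[k]>\theta$ or $x[k]<\theta$, at most one for each $k$. Suppose that the order of the thresholds $\theta$ in each coordinate is known, and that the unknown point $x$ lies on no threshold. Comparisons with thresholds confine $x$ to an open box $B(x)$. A violation of a condition is \emph{certified} if all points of $B(x)$ violate it.

\begin{lemma}\label{lem:locate}
Given $N$ orthants and an integer $u\ge1$, we can ensure that every orthant that $x$ violates in $a$ coordinates has at least $\min\{u,a-u+1\}$ certified violations. The number of comparisons is at most
\[
\begin{cases}
\frac du\log(2+N/d)+O(ud)&\text{if }u\ge2,\\[2pt]
\frac d2\log(2+N/d)+O(d\log(2+t_x/d))&\text{if }u=1,
\end{cases}
\]
where $t_x$ is the number of orthants containing $x$.
\end{lemma}
\begin{proof}
Put $q=\max\{u,2\}$ and $s=\ceil{(2+N/d)^{1/q}}$. Every orthant starts with weight $1$. We process the coordinates in turn, and drop an orthant once we have recorded $u$ violations of it.

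In coordinate $k$, list the thresholds of the remaining orthants in increasing order, repeating each one consecutively as many times as the weight of its orthant. For a position $i$ between entries of this list, let $\varphi(i)$ count the entries whose conditions are violated at that position. Let $i^*$ minimize $\varphi$; finding it needs no comparison. Let $i_x$ be the position of $x[k]$, and put $\varphi_k=\varphi(i_x)$. Each entry between $i^*$ and $i_x$ is violated at one of these two positions, so
\begin{equation}\label{eq:near}
|i_x-i^*|\le\varphi(i_x)+\varphi(i^*)\le2\varphi_k.
\end{equation}

Mark every $s^{q-1}$-th entry, and add marks at $\pm\infty$. Starting at $i^*$, move towards $x[k]$ in jumps of $s$ marks, and finish with a binary search. By~\eqref{eq:near}, this finds the two consecutive marks around $x[k]$ with $\log s+O(1+\varphi_k/s^q)$ comparisons.

An orthant is \emph{pending at $k$} if all its entries lie strictly between these two marks in the list. Multiply the weight of each such orthant by $s$. The conditions of all other remaining orthants in coordinate $k$ are now decided, and we record their violations.

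Before the multiplication, the orthants pending at $k$ have total weight less than $s^{q-1}$. This has two consequences. An orthant of weight $s^{q-1}$ cannot become pending, so each orthant is pending at most $q-1$ times. Also, the final weights of all orthants sum to at most $N+ds^q\le2ds^q$. Each orthant has at most $u$ recorded violations, so
\[
\sum_k\varphi_k\le u\cdot2ds^q+ds^{q-1}.
\]
The whole pass therefore costs $d\log s+O(ud)$. At its end, each orthant either has $u$ certified violations or has at most $q-1$ undecided conditions. This proves the lemma for $u\ge2$.

For $u=1$ we make a second pass. A surviving orthant that is pending at $k$ satisfies all its other conditions. Let $t_k$ be the number of these orthants that contain $x$. List their thresholds in coordinate $k$ without repetition by weight, and now let $\varphi$ count the \emph{satisfied} conditions. As in~\eqref{eq:near}, $x[k]$ is within $2t_k$ positions of a minimizer of $\varphi$. A doubling search locates it with $O(\log(2+t_k))$ comparisons. Since $\sum_kt_k\le t_x$, the bound follows by concavity.
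\end{proof}

\subsection{Locating All the Points}
Lemma~\ref{lem:locate} needs sorted thresholds, and we can afford to sort only a sample. We therefore represent every other point by its box, whose sides end at keys of the sample. Each point is then located only once in a round, although it serves both as a query and as an orthant.

\begin{lemma}\label{lem:round}
Given a set $H$ of candidates and $u\ge1$, we can compute a subset $H'$ that contains all close pairs of $H$ and, in expectation, only $O(nd\log^2n)$ pairs with at least $2u-1$ violations. The expected number of tests is at most
\[
\begin{cases}
\frac{n'd}u\log\bigl(2+\frac{|H|}{nd}\bigr)+O(und)&\text{if }u\ge2,\\[3pt]
\frac{n'd}2\log\bigl(2+\frac{|H|}{nd}\bigr)+O\bigl(nd(\log\log n+\log(2+t/n))\bigr)&\text{if }u=1.
\end{cases}
\]
\end{lemma}
\begin{proof}
Work in each cluster $Q$ separately, with the pairs of $H$ assigned to it, and identify points with their vectors of keys. Put each point in a sample $R$ independently with probability $1/\log n$. Sort $R$ in every coordinate, at expected cost $O(|Q|d)$. Among the pairs inside $R$, keep the close ones.

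Process the other points in a fixed order. For the current point $x$, form the following orthants.
\begin{itemize}
\item For $\{x,r\}\in H$ with $r\in R$, take the conditions of this pair.
\item For $\{x,y\}\in H$ with $y\notin R$ already processed, take the conditions of this pair \emph{relaxed to $B(y)$}. That is, if the $k$-th side of $B(y)$ is $(\alpha,\beta)$, replace $x[k]>y[k]$ by $x[k]>\alpha$, and $x[k]<y[k]$ by $x[k]<\beta$. Omit conditions with infinite thresholds.
\end{itemize}
All thresholds are keys of $R$, so Lemma~\ref{lem:locate} applies, and it produces $B(x)$. Keep a pair if its orthant has no certified violation. Close pairs are always kept. If a pair is kept, then $x$ violates its orthant in at most $u-1$ coordinates.

We bound the remaining errors by an $\eps$-net argument~\cite{HW87}. Take $y\in Q$ and a box $B$ whose sides end at keys of $Q$ or at $\pm\infty$. Let $X(y,B)$ be the set of points $z$ such that $\{y,z\}\in H$ has at least $2u-1$ violations, but $z$ violates at most $u-1$ of the conditions relaxed to $B$. These sets do not depend on $R$, and there are at most $n(n+2)^{2d}$ of them. A set of size $K$ misses $R$ with probability at most $e^{-K/\log n}$. So, with probability at least $1-n^{-2}$, all the sets that miss $R$ have size $O(d\log^2n)$.

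For $y\notin R$, the set $X(y,B(y))$ does miss $R$. Indeed, if $r\in R$ and $\{y,r\}\in H$ has at least $2u-1$ violations, then $u$ of them were certified when $y$ was located. Each of these is a violation by $r$ of a condition relaxed to $B(y)$. On the other hand, every kept pair with at least $2u-1$ violations has the form $\{x,y\}$ with $y\notin R$ and $x\in X(y,B(y))$. The expected number of such pairs is thus $O(|Q|d\log^2n)$.

Each pair of $H$ gives at most one orthant. Summing Lemma~\ref{lem:locate} over the at most $n'$ located points, and using concavity, gives the stated cost. For $u=1$ we also use $\sum_xt_x\le|H'|$ and $\mathbb E|H'|\le t+O(nd\log^2n)$.
\end{proof}

\subparagraph*{The case $d\ge2\log n$.}
Compute the clusters, and apply Lemma~\ref{lem:round} with $u=1$ to all the candidates, of which there are fewer than $n^2$. Finish with Lemma~\ref{lem:filter}. By~\eqref{eq:t} and concavity, and since $(n'-n)\log n=O(n)$, we obtain
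\begin{equation}\label{eq:high}
C(n,d)\le n\log n+\tfrac12nd\log(2+n/d)+O(nd\log\log n).
\end{equation}
Here $d\kappa(h)=\log n$, so this is the upper bound of Theorem~\ref{thm:main}.

\subsection{Low Dimensions}
When $d<2\log n$, there may be too many candidates for the previous argument to be tight. For example, an interior point of a slightly expanded integer lattice can belong to $3^d-1$ of them. However, candidates with many violations are cheap to discard, and the number of the others is controlled by $\kappa$.

\begin{lemma}\label{lem:count}
The number of candidates with at most $j$ violations is at most
\[
\min\{3^d,(2d+1)^j\}\cdot2^{d\kappa(h)}(n+t)(1+\ln n).
\]
\end{lemma}
\begin{proof}
Scale so that $\delta=1$. Colour the points one by one, giving each the least positive integer not used by an earlier point close to it. The colour classes $S_c$ are packings. A point of colour $c$ is close to at least $c-1$ earlier points, so $\sum_cc|S_c|\le n+t$. By the Cauchy--Schwarz inequality,
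\[
\Bigl(\sum_c\sqrt{|S_c|}\Bigr)^2\le(n+t)(1+\ln n).
\]

If a candidate $\{p,q\}$ has at most $j$ violations, then $\|p-(q+v)\|_\infty<1$ for some $v\in\{0,\pm1\}^d$ with at most $j$ nonzero entries. There are at most $\min\{3^d,(2d+1)^j\}$ such vectors. For each of them and any two colours, the definition of $\kappa$ gives $E(S_c,S_{c'}+v)\le2^{d\kappa(h)}\sqrt{|S_c||S_{c'}|}$. Now sum over $v$, $c$ and $c'$.
\end{proof}

\subparagraph*{The case $d<2\log n$.}
Compute the clusters. Apply Lemma~\ref{lem:round} to all the candidates with $u=\ceil{\sqrt d}+1$, apply it again to the surviving pairs with $u=1$, and finish with Lemma~\ref{lem:filter}. Write $\Lambda=\log\log n+\log(2+t/n)$.

By Lemma~\ref{lem:count} there are at most $6^d(n+t)(1+\ln n)$ candidates, so the first round costs $O(nd^{3/2}+nd\Lambda)$. Its output $H'$ satisfies
\[
\mathbb E|H'|\le(2d+1)^{2u}\,2^{d\kappa(h)}(n+t)(1+\ln n)+O(nd\log^2n).
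\]
The second round therefore costs at most $\frac12n'd^2\kappa(h)+O(nd^{3/2}\log(2d)+nd\Lambda)$. Using~\eqref{eq:t} and $(n'-n)d=O(n)$, we obtain
\[
C(n,d)\le n\log n+\tfrac12nd^2\kappa(h)+O\bigl(nd^{3/2}\log(2d)+nd\log\log n\bigr).
\]
The error term is $o(n\log n+nd^2)$, and $\kappa(h)\ge1/2$. Also, $d\kappa(h)\le\log n=\log(n/d)+O(\log\log n)$. This completes the upper bound of Theorem~\ref{thm:main}.

\section{Lower Bounds}\label{sec:lower}
It suffices to consider \CPD{} with $\delta=1$, since $2d$ more tests turn a closest pair into a decision. We use the convexity argument of Dobkin and Lipton~\cite{DL79}. Call a family $\mathcal F$ of negative instances \emph{fooling} if the segment between any two of them contains a positive instance. The inputs that reach a leaf form a convex set, so a correct tree sends the members of $\mathcal F$ to distinct leaves. Their average depth is then at least $\log|\mathcal F|$, which also bounds the cost of every randomized algorithm. For example, placing the points at $2,4,\ldots,2n$ on one axis, in all possible orders, gives the bound $\log n!$.

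\subsection{Turning Two Packings into Hard Instances}
A \emph{block} is a pair of packings $(A_\beta,B_\beta)$ of equal size, in which no two points are at distance exactly $1$. Two coordinates of the block form a \emph{free pair} if distinct points of $A_\beta$ stay more than $1$ apart when these two coordinates are deleted.

Let $(A,B)$ be a Cartesian product of blocks, in $\reals^w$, with $|A|=|B|=m$. Choose $\ell\ge1$ disjoint free pairs, all lying in blocks with $|A_\beta|\le c$. Assume that
\begin{equation}\label{eq:dim}
w+\ceil{\log(\ell c)}+1\le d.
\end{equation}

\begin{lemma}\label{lem:fooling}
Suppose that $\rho\ge1$ points of $A$ lie in at least $D\ge1$ edges each. Let $0\le b\le m$ be an integer, and suppose that $G=\floor{n/(\rho+\ell b)}\ge1$. Then there is a fooling family $\mathcal F$ of $n$-point instances in $\reals^d$ with
\[
\log|\mathcal F|\ \ge\ \rho\log G!+G\rho\ell\cdot\max\left\{0,\ \log\frac{(D/c+1)(b+1)}{m+1}\right\}.
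\]
\end{lemma}
\begin{proof}
We first build one \emph{group}, with $\rho$ red and $\ell b$ blue points. Let $\eta>0$ be small enough that perturbations of size $2\eta$ affect none of the strict distance inequalities in the blocks.

\emph{Red points.} Start with the $\rho$ given points of $A$. For each such point $x$ and each chosen free pair $\pi$, add a number $z_{x,\pi}\in[0,\eta]$ to both coordinates of $\pi$.

\emph{Blue points.} Let $\pi$ be a chosen free pair in block $\beta$. A \emph{template} for $\pi$ has a point $a\in A_\beta$ in block $\beta$, and a point of $B_{\beta'}$ in every other block $\beta'$. There are exactly $m$ templates. We select $b$ of them, in a way specified below, and give them distinct numbers $\theta\in(0,\eta)$. Each selected template becomes a blue point by adding $\theta+1-\zeta$ to the first coordinate of $\pi$ and $\theta-1+\zeta$ to the second. Here $\zeta>0$ is less than half of every gap that the numbers $\theta$ leave in $[0,\eta]$.

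The \emph{type} of this blue point is $(\pi,a)$. Encode the at most $\ell c$ types by distinct vectors with entries $\pm2/3$, in $\ceil{\log(\ell c)}$ new coordinates. Red points are zero in these coordinates.

\emph{Distances.} Two red points are more than $1$ apart. So are two blue points, since they differ in their types or in some block $\beta'\ne\beta$. Call a template a \emph{partner} of $x$ if $x$ equals $a$ in block $\beta$ and forms an edge with the template in every other block.

A blue point that is not a partner of $x$ is more than $1$ away from it. When $x$ differs from $a$ in block $\beta$, this holds because $\pi$ is free. For a partner, all coordinates outside $\pi$ differ by less than $1$, and the larger of the two differences in $\pi$ is
\[
1-\zeta+|z_{x,\pi}-\theta|.
\]
Thus the group is a negative instance exactly when each $z_{x,\pi}$ is more than $\zeta$ away from the numbers $\theta$ of the selected partners of $x$ for $\pi$. If there are $X_{x,\pi}$ such partners, the allowed values of $z_{x,\pi}$ form $1+X_{x,\pi}$ intervals.

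\emph{Selecting the templates.} For each $\pi$, select $b$ templates uniformly at random. A red point has $D'\ge D/c$ partners, so Vandermonde's identity gives
\[
\mathbb E\frac1{1+X_{x,\pi}}
=\frac1{(D'+1)\binom mb}\sum_{i\ge0}\binom{D'+1}{i+1}\binom{m-D'}{b-i}
\le\frac{m+1}{(D'+1)(b+1)}.
\]
By Jensen's inequality, $\mathbb E\log(1+X_{x,\pi})$ is at least the maximum that appears in the lemma. Fix a selection for which $\sum_{x,\pi}\log(1+X_{x,\pi})$ is at least its expectation.

\emph{The family.} Make $G$ copies of the group, at positions $2,4,\ldots,2G$ of one more coordinate. Fix the leftover points far from each other and from the groups, and set all unused coordinates to zero. The blue points are the same in all instances. For each $x$, assign its $G$ labelled copies to the groups in any of the $G!$ ways. For each copy and each $\pi$, let $z_{x,\pi}$ be the midpoint of any of its allowed intervals. The family has the claimed size.

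Take two of these instances. If they assign the copies of some $x$ differently, then two of those copies have the same group coordinate somewhere on the segment between the instances. Their distance there is at most $\eta$. Otherwise, some $z_{x,\pi}$ passes through the number $\theta$ of a partner in its group, and their distance there is less than $1$. So the family is fooling.
\end{proof}

Suppose that $m\le n/(2\log n)$, and put $E=E(A,B)>0$. Sort the points of $A$ by decreasing degree. For some $\rho$, the $\rho$-th degree $D$ satisfies $\rho D\ge E/(1+\ln m)$, since otherwise the degrees would sum to less than $E$. Take $b=\floor{\rho/(\ell\log n)}$. Then $G\rho\ge n(1-2/\log n)$, $G\ge n/(4m)$, and
\[
\frac{(D/c+1)(b+1)}{m+1}\ge\frac{E}{m\ell}\cdot\frac1{2c(1+\ln m)\log n}.
\]
Lemma~\ref{lem:fooling} now yields
\begin{equation}\label{eq:lower}
C(n,d)\ge n\log\frac nm+n\ell\log\frac E{m\ell}-O\bigl(nd(\log\log n+\log c)\bigr).
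\end{equation}

\subsection{Choosing the Blocks}
To prove the lower bound of Theorem~\ref{thm:main}, we may pass to a subsequence. If $d$ is bounded, the bound $\log n!$ suffices. So assume that $d\to\infty$ and $h\to h_0\in[0,\infty]$.

\subparagraph*{The case $h_0=0$.}
Take $\floor{\log(n/(2\log n))}$ copies of the block~\eqref{eq:square}. Add $\ell$ \emph{plain} blocks $A_\beta=B_\beta=\{(0,0)\}$, and choose their coordinates as the free pairs. Then $c=1$, $m=\Theta(n/\log n)$ and $E=m^2$. Since $d/\log n\to\infty$, condition~\eqref{eq:dim} allows $\ell=(1/2-o(1))d$. By~\eqref{eq:lower}, $C(n,d)\ge(1/2-o(1))nd\log(n/d)$, as required.

\subparagraph*{The case $h_0>0$.}
Now we cannot spare a constant fraction of the coordinates for keeping the points apart. Almost every coordinate must also belong to a free pair, and we achieve this with a checksum.

Fix $\eps>0$, and write $\kappa(\infty)=1$. By Lemma~\ref{lem:kappa}, there is a pair of packings $(A_0,B_0)$ with $\sigma<h_0$ and $\gamma\ge\kappa(h_0)-\eps$. Replace it by $(A_0\times B_0,B_0\times A_0)$, which has the same $\sigma$ and $\gamma$. We may thus assume that $|A_0|=|B_0|=m_0$ and that the dimension $w_0$ is even. Expand the pair slightly, so that its edges are unchanged and no distance equals $1$.

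Label the points of $A_0$ by the residues modulo $m_0$, and encode the residues by distinct vectors in $\{\pm2/3\}^{\ceil{\log m_0}}$. For a large constant $M$, define a block by
\begin{align*}
A_\beta&=\{(a_1,\ldots,a_M,\ \text{code of the sum of their labels})\mid a_i\in A_0\},\\
B_\beta&=\{(b_1,\ldots,b_M,\ 0)\mid b_i\in B_0\}.
\end{align*}
Its edges are those of $(A_0^M,B_0^M)$. Two distinct points of $A_\beta$ differ in at least two of their $M+1$ parts, and are more than $1$ apart in each part where they differ. Hence any two coordinates from the same copy of $\reals^{w_0}$ form a free pair. The block therefore has $Mw_0/2$ disjoint free pairs among its $Mw_0+\ceil{\log m_0}$ coordinates.

Take as many of these blocks as~\eqref{eq:dim} allows. Here $c=m_0^M$ is a constant. If $M$ is large enough, then for large $d$,
\[
\ell\ge(1-\eps)d/2,\qquad \log(E/m)=2\ell\gamma,\qquad \log m\le\sigma d.
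\]
Since $\sigma<h_0$, we have $m\le n^{1-\Omega(1)}$, so~\eqref{eq:lower} applies. As $d=O(\log n)$, it gives
\[
C(n,d)\ge n\log n+\tfrac12(1-\eps)^2(\kappa(h_0)-\eps)\,nd^2-O(nd\log\log n),
\]
for every $\eps<\kappa(h_0)$. The error term is $o(n\log n+nd^2)$, and $\kappa(h)\to\kappa(h_0)$. Letting $\eps\to0$ completes the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
For $d\le\sqrt n$, apply Theorem~\ref{thm:main}, noting that $d\kappa(h)=\Theta(\min\{d,\log n\})$. For larger $d$, the upper bound is~\eqref{eq:easy}.

For the lower bound when $\sqrt n<d\le n$, take $\floor{\log(n/2)}$ copies of~\eqref{eq:square} and $\ell=\floor{d/4}$ plain blocks. Then $n/4<m\le n/2$, and~\eqref{eq:dim} holds. Apply Lemma~\ref{lem:fooling} with $c=1$, $\rho=D=m$ and $b=\floor{m/\ell}\ge1$. It gives $\log|\mathcal F|\ge m\ell\log(b+1)=\Omega(nd\log(2+n/d))$.

For $d>n$ we need the bound $\Omega(nd)$, which in fact holds for every $d$. Place $\floor{n/2}$ couples of points far from each other. The points of a couple differ by $1/2$ in every coordinate except a uniformly random one, where they differ by $3/2$. The instance is negative. For each couple, some test must involve its special coordinate, since otherwise the same path would be followed by a positive instance. Finding that coordinate takes $(d+1)/2$ inspections on average, and a test inspects at most four coordinates.
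\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:act}]
The bound $\Omega(n\log n)$ is Ben-Or's, and $\Omega(nd)$ follows as in the preceding paragraph. So assume that $\sqrt{\log n}\le d\le n$.

In the instances of Lemma~\ref{lem:fooling}, fix the assignment of the red points to the groups, and let the at most $nd$ numbers $z_{x,\pi}$ vary over $[0,\eta]$. The negative instances form at least $2^Z$ connected components, where $Z$ is the second term in the bound of the lemma. For the blocks chosen above, $Z=\Omega(nd\min\{d,\log(2+n/d)\})$. A tree of depth $T$ for \CPD{} recognizes this set of parameters in depth $T+O(nd)$.

Ben-Or~\cite{BenOr83} showed that recognizing a subset of $\reals^N$ with $2^Z$ components requires depth $\Omega(Z)-O(N)$. Thus $Z=O(T+nd)=O(T)$.
\end{proof}

\section{Dominance Products}\label{sec:dominance}
We end with the simple observation, used in Section~\ref{sec:results}, that sorting is optimal for the dominance product.

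\begin{lemma}
The optimal cost of the dominance product is $dn\log n\pm O(dn)$. The lower bound allows arbitrary linear tests.
\end{lemma}
\begin{proof}
Sorting each coordinate and testing neighbours for equality gives the upper bound. For the lower bound, take a uniformly random input from $[0,1]^{nd}$. It lies in each of the $(n!)^d$ chambers of the hyperplanes $p_i[k]=p_j[k]$ with equal probability, and almost surely in the interior of its leaf.

Suppose that the interior of a leaf meets two chambers. Being open and convex, it then contains two inputs separated by exactly one hyperplane $p_i[k]=p_j[k]$. Their dominance products differ in entry $(i,j)$, which is impossible. So the leaf determines the chamber, and the expected depth is at least $d\log n!$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BenOr83}
M.~Ben-Or.
Lower bounds for algebraic computation trees.
In \emph{Proc. 15th STOC}, pages 80--86, 1983.

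\bibitem{BS76}
J.~L. Bentley and M.~I. Shamos.
Divide-and-conquer in multidimensional space.
In \emph{Proc. 8th STOC}, pages 220--230, 1976.

\bibitem{Chan13}
T.~M. Chan.
Klee's measure problem made easy.
In \emph{Proc. 54th FOCS}, pages 410--419, 2013.

\bibitem{CL15}
T.~M. Chan and P.~Lee.
On constant factors in comparison-based geometric algorithms and data structures.
\emph{Discrete Comput. Geom.}, 53(3):489--513, 2015.

\bibitem{DKL19}
R.~David, Karthik~C.~S., and B.~Laekhanukit.
On the complexity of closest pair via polar-pair of point-sets.
\emph{SIAM J. Discrete Math.}, 33(1):509--527, 2019.

\bibitem{SetMax}
A deterministic algorithm for finding set maxima using $O(n\log\log n)$ comparisons.
Preprint, arXiv:2612.43638.

\bibitem{DL79}
D.~P. Dobkin and R.~J. Lipton.
On the complexity of computations under varying sets of primitives.
\emph{J. Comput. Syst. Sci.}, 18(1):86--91, 1979.

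\bibitem{GM59}
E.~N. Gilbert and E.~F. Moore.
Variable-length binary encodings.
\emph{Bell Syst. Tech. J.}, 38(4):933--967, 1959.

\bibitem{GKKS93}
W.~Goddard, C.~Kenyon, V.~King, and L.~J. Schulman.
Optimal randomized algorithms for local sorting and set-maxima.
\emph{SIAM J. Comput.}, 22(2):272--283, 1993.

\bibitem{GS17}
O.~Gold and M.~Sharir.
Dominance product and high-dimensional closest pair under $L_\infty$.
In \emph{Proc. 28th ISAAC}, 2017.

\bibitem{HW87}
D.~Haussler and E.~Welzl.
$\eps$-nets and simplex range queries.
\emph{Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem{Indyk01}
P.~Indyk.
On approximate nearest neighbors under $\ell_\infty$ norm.
\emph{J. Comput. Syst. Sci.}, 63(4):627--638, 2001.

\bibitem{ILLP04}
P.~Indyk, M.~Lewenstein, O.~Lipsky, and E.~Porat.
Closest pair problems in very high dimensions.
In \emph{Proc. 31st ICALP}, pages 782--792, 2004.

\bibitem{KK89}
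C.~Kenyon-Mathieu and V.~King.
Verifying partial orders.
In \emph{Proc. 21st STOC}, pages 367--374, 1989.

\bibitem{OY91}
M.~H. Overmars and C.-K. Yap.
New upper bounds in Klee's measure problem.
\emph{SIAM J. Comput.}, 20(6):1034--1045, 1991.

\bibitem{Rabin76}
M.~O. Rabin.
Probabilistic algorithms.
In \emph{Algorithms and Complexity}, pages 21--39. Academic Press, 1976.

\end{thebibliography}
\end{document}
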